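# THE MIXING SET WITH FLOWS AND TWO CAPACITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Q$ be the convex hull of the set
$$s+x_t\ge b_t,\ \ x_t\le C_ty_t\ \text{ for }1\le t\le n;\qquad s\in\mathbb R_+,\ x\in\mathbb R^n_+,\ y\in\mathbb Z^n_+,$$
where each $C_t$ equals $1$ or $C$. For $C=1$, Conforti, Di Summa and Wolsey described $Q$ as an intersection of $2n+1$ polyhedra, each involving a single linear form in $(s,x)$. We prove three worst-case lower bounds for every fixed rational $C>1$. Such a decomposition needs $2^{\Omega(n)}$ members. Two nonzero coefficients of a facet can differ by a factor $2^{\Omega(n\log n)}$, even for data with polynomially bounded numerators and denominators. Membership in $Q$ is $\mathsf P$-complete for demands at most $2$.

We also show that every rational zonotope of dimension less than $C$ is affinely isomorphic to a face of a section $y=\bar y$ of some such $Q$. For integer $C$ this range of dimensions is optimal up to a constant factor. When $C$ is part of the input, membership is as hard as linear programming under strongly polynomial reductions.

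**Key words.** mixed integer programming, mixing, lot-sizing, lower bounds

**AMS subject classifications.** 90C11, 90C57, 68Q17

## 1. Introduction

We prove lower bounds on the external description of the convex hull of the *mixing set with flows and two capacities* $X^{2FM}$:
$$s+x_t\ge b_t\quad\text{for }1\le t\le n\tag{1.1}$$
$$x_t\le C_ty_t\quad\text{for }1\le t\le n\tag{1.2}$$
$$s\in\mathbb R_+,\ x\in\mathbb R_+^n,\ y\in\mathbb Z_+^n,\tag{1.3}$$
where $b\in\mathbb Q^n_+$, $C_t\in\{1,C\}$, and $C\ge1$ is rational. We write $Q:=\operatorname{conv}(X^{2FM})$. In two-period stochastic lot-sizing, $s$ is produced in advance and $x_t$ is produced in scenario $t$, using $y_t$ batches. Here the batch size may take one of two values, depending on the scenario.

For $C=1$ this is the mixing set with flows of Conforti, Di Summa and Wolsey [3]. Suppose $0=b_0\le b_1\le\dots\le b_n$, and put $\sigma_0=s$ and $\sigma_k=s+x_k-b_k$. Building on Günlük and Pochet [9] and Miller and Wolsey [13], they prove that $Q$ is given by $0\le x\le y$ and
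$$(\sigma_k,y)\in\operatorname{conv}\{(\sigma,y)\in\mathbb R_+\times\mathbb Z^n_+:\ \sigma+y_t\ge b_t-b_k,\ k<t\le n\},\qquad 0\le k\le n.\tag{1.4}$$

Three features of this description concern us.

- It consists of $2n+1$ pieces, each involving one linear form in $(s,x)$.
- If the demands are multiples of $1/D$, the nonzero coefficients of the variables in a facet are within a factor $D$ of each other in absolute value.
- Membership is in the parallel complexity class $\mathsf{NC}$. Indeed, a most violated mixing inequality can be found by longest path computations in an acyclic digraph.

The known results suggest that a second capacity might be harmless. Without flows, and with unrestricted integer variables, the mixing set with two divisible capacities has an explicit description and an $O(n\log n)$ separation algorithm; see Van Vyve [15] and Constantino, Miller and Van Vyve [7]. Two nondivisible capacities are treated in [1], and chains of divisible capacities in [4, 6, 17]. With flows and one capacity, even the continuous mixing set has a complete description [5]. To our knowledge, neither a description nor a lower bound has been published for flows and unequal capacities together.

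We show that all three features are lost for *every* fixed rational $C>1$, whether $C=2$ or $C$ is arbitrarily close to $1$.

- There are instances on which every decomposition of $Q$ has at least $e^{(n-4)/32}$ members, even if each member may use $(n-4)/16$ linear forms in $(s,x)$ (Theorem 3.3).
- There are instances with demands at most $2$ and common denominator $O(n^3)$ in which a facet has coefficient ratio $2^{\Omega(n\log n)}$. The order of the exponent is optimal (Theorem 3.4).
- Membership is $\mathsf P$-complete for demands at most $2$ (Theorem 3.6). So, unless $\mathsf{NC}=\mathsf P$, separation has no $\mathsf{NC}$ reduction to sorting, shortest paths or negative cycle detection.

Linear optimization over all these instances takes only $O(n^2)$ arithmetic operations.

The paper is organized as follows. In §2 we identify certain sections of $Q$ with an interval covering problem. In §3 we prove the three bounds above. In §4 we let $C$ grow. For integer $C$, we find that the largest dimension up to which all rational zonotopes occur as faces of sections $y=\bar y$ lies between $C-1$ and $8C+9$. We also reduce linear programming to membership in $Q$. Universality results of this kind are known for other polytopes, for example from De Loera and Onn [8] and Průša and Werner [14]. Some open questions are collected in §5.

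**Notation.** We write $r^+:=\max\{r,0\}$ and $\kappa_t(r):=\lceil(b_t-r)^+/C_t\rceil$. The points of $b_t-C_t\mathbb Z_+$ are the *marks* of row $t$, so $\kappa_t(r)$ counts the marks larger than $r$. The *fiber* of $Q$ at $\bar y\in\mathbb R^n$ is $Q(\bar y):=\{(s,x):(s,x,\bar y)\in Q\}$. The length of an interval $I$ is $|I|$, and $e_t$ is the $t$th unit vector. All random variables take finitely many values.

## 2. Some sections of $Q$

Let $\Sigma$ consist of $0$ and all positive marks. The following internal description parallels [3, §4].

**Observation 1.** *$Q$ is the sum of the cone generated by $(1,0,0)$, $(0,0,e_t)$, $(0,C_te_t,e_t)$, $1\le t\le n$, and the convex hull of the points with*
$$s\in\Sigma,\qquad y_t=\kappa_t(s),\qquad x_t\in\{(b_t-s)^+,\,C_ty_t\}\quad(1\le t\le n).$$
*In particular, $Q$ is a full-dimensional polyhedron.*

Indeed, this sum is contained in $Q$. Conversely, let $hs+px+qy$ be nonnegative on the listed rays. For fixed $s$, its minimum over $X^{2FM}$ is
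$$f(s)=hs+\sum_tp_t^+(b_t-s)^++\sum_t\bigl(q_t+C_t\min\{p_t,0\}\bigr)\kappa_t(s),\tag{2.1}$$
attained with $x,y$ as listed. All multipliers in (2.1) are nonnegative. So $f$ is right-continuous, is affine between consecutive points of $\Sigma$, jumps only downwards, and is nondecreasing beyond $\max\Sigma$. Hence its minimum is attained in $\Sigma$. When all $b_t\le2$ we have $|\Sigma|\le2n+1$, which gives the $O(n^2)$ bound mentioned above.

**Lemma 2.1.** *A point $(s,x,y)$ lies in $Q$ if and only if there is a random variable $S\ge0$ with*
$$\mathbb ES\le s,\qquad \mathbb E(b_t-S)^+\le x_t\le C_ty_t,\qquad\mathbb E\kappa_t(S)\le y_t\qquad(1\le t\le n).\tag{2.2}$$

*Proof.* A point of $Q$ is the mean of a random point of $X^{2FM}$, and the first coordinate $S$ of that random point satisfies (2.2).

Conversely, assume (2.2). Let $Y_t=\kappa_t(S)+Z_t$, where $Z_t$ is a nonnegative integer random variable of mean $y_t-\mathbb E\kappa_t(S)$. Some fixed convex combination $X_t$ of $(b_t-S)^+$ and $C_tY_t$ has mean $x_t$. Then $(S+s-\mathbb ES,X,Y)$ takes values in $X^{2FM}$ and has mean $(s,x,y)$. □

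All our instances are built from three finite sets of rationals: *sites* $\mathcal L\subset[0,C]$, positive *targets* $\mathcal B$, and positive *gauges* $\mathcal G$. Each element of each set gives one row, whose demand is that element. Let $L$ be uniformly distributed on $\mathcal L$. The capacities and a vector $\bar y$ are defined as follows.

| row | capacity | $\bar y$ |
|---|---|---|
| site $\ell$ | $C$ | $\Pr(L<\ell)$ |
| target $\beta$ | $1$ | $\mathbb E\kappa_\beta(L)-1/\lvert\mathcal L\rvert$ |
| gauge $g$ | $1$ | $\lceil g\rceil$ |

For $z\in\mathbb R$ and $a\in\mathbb R^{\mathcal G}$, let $v(z,a)$ be the point with $y=\bar y$, with $x_t=C_t\bar y_t$ for sites and targets, and with
$$s=\mathbb EL+z/|\mathcal L|,\qquad x_g=\mathbb E(g-L)^+-a_g/|\mathcal L|\quad(g\in\mathcal G).\tag{2.3}$$

A *move* is a nonempty interval $I=(\ell,r]$ with $\ell\in\mathcal L$. Let $\nu_\beta(I)$ be the number of marks of the target $\beta$ in $I$. A *plan* for $(z,a)$ assigns weights $\xi_I\ge0$ to finitely many moves, so that the moves starting at any one site have total weight at most $1$, and
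$$\sum_I\xi_I\nu_\beta(I)\ge1\ \ (\beta\in\mathcal B),\qquad\sum_I\xi_I|I|\le z,\qquad\sum_I\xi_I\,|I\cap[0,g]|\ge a_g\ \ (g\in\mathcal G).\tag{2.4}$$

**Lemma 2.2.** *If $v(z,a)\in Q$, there is a plan for $(z,a)$. The converse holds when $a\ge0$.*

*Proof.* We examine (2.2) at $v(z,a)$. For sites and targets, the condition on $x_t$ follows from that on $y_t$, since $(b_t-S)^+\le C_t\kappa_t(S)$. For gauges, the condition on $y_g$ always holds, and $x_g\le\bar y_g$ holds when $a_g\ge0$.

As $\ell\le C$, the condition on $y_\ell$ reads $\Pr(S<\ell)\le\Pr(L<\ell)$. It holds for all sites exactly when $S$ and $L$ can be realized jointly with $S\ge L$. For the nontrivial direction, realize both as nondecreasing functions of one uniform variable on $(0,1)$.

Such joint distributions correspond, through $\xi_{(\ell,r]}=|\mathcal L|\Pr(L=\ell,S=r)$, to weightings of moves with total weight at most $1$ at each site. For $I=(\ell,r]$ we have
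$$\kappa_\beta(\ell)-\kappa_\beta(r)=\nu_\beta(I),\qquad r-\ell=|I|,\qquad(g-\ell)^+-(g-r)^+=|I\cap[0,g]|.$$
Thus the remaining conditions of (2.2) are precisely (2.4). □

## 3. Lower bounds for a fixed capacity ratio

Throughout this section $C>1$ is a fixed rational number. The argument has three steps.

(i) We show that a section of $Q$ is the epigraph of the value function of a triangular linear program.

(ii) We turn vertices of the dual program into facets of $Q$, and choose the program so that these vertices are numerous or badly scaled.

(iii) We choose the program so that its value decides a $\mathsf P$-complete problem.

### 3.1. A triangular linear program

Let $m\ge2$. Take rationals $c_k\in(0,1)$ and $\tau_k\in(0,1]$ for $1\le k\le m$, with $\tau_1=1$. Define
$$\varphi(a):=\min\Bigl\{c\lambda:\ \lambda\ge0,\ \sum_{j<k}\lambda_j+\tau_k\lambda_k\ge a_k\ \ (1\le k\le m)\Bigr\}.\tag{3.1}$$
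By duality, $\varphi(a)=\max\{pa:p\in\Pi\}$, where
$$\Pi:=\Bigl\{p\ge0:\ \tau_kp_k+\sum_{j>k}p_j\le c_k\ \ (1\le k\le m)\Bigr\}.\tag{3.2}$$

Put $\delta:=\min\{1,C-1\}/m$ and consider the $2m$ pairwise disjoint intervals
$$J_k:=\bigl((k-1)\delta,\ k\delta\bigr],\qquad J'_k:=\bigl(1+(k-1+c_k)\delta,\ 1+k\delta\bigr].$$
The sites are their left endpoints. The targets are $\beta_k:=1+k\delta$, and the gauges are $g_k:=(k-1+\tau_k)\delta$. The resulting instance has $n=4m$ rows and demands at most $2$. We write $x_k$ for the flow of the gauge $g_k$, and put $z_0:=\delta\sum_k(1-c_k)$.

**Proposition 3.1.** *Suppose $0\le a_k\le\tau_k\delta$ for all $k$. Then $v(z,a)\in Q$ if and only if $z\ge z_0+\varphi(a)$.*

*Proof.* Let $\lambda$ be optimal in (3.1). Then $\lambda_k\le\delta$, because a larger component could be lowered to $\delta$ without losing feasibility. Give $J_k$ weight $\lambda_k/\delta$ and $J'_k$ weight $1-\lambda_k/\delta$. Both intervals contain a mark of $\beta_k$. The total weighted length is $z_0+c\lambda$, and the weighted length below $g_k$ is $\sum_{j<k}\lambda_j+\tau_k\lambda_k\ge a_k$. So this is a plan whenever $z\ge z_0+\varphi(a)$, and Lemma 2.2 applies.

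Conversely, let $\xi$ be a plan and let $p\in\Pi$. Define
$$\theta(r):=1-\sum_{k:\,g_k\ge r}p_k.$$
Since $\tau_1=1$, we have $\theta\ge1-c_1>0$. Moreover
$$\int_{J_k}\theta=\delta\Bigl(1-\tau_kp_k-\sum_{j>k}p_j\Bigr)\ge\delta(1-c_k)=\int_{J'_k}\theta.$$

The positive marks of $\beta_k$ are the right endpoints of $J_k$ and $J_k'$. No site is interior to any of these intervals, so a move that contains the right endpoint of one of them contains all of it. Hence every move $I$ satisfies $\int_I\theta\ge\sum_k\delta(1-c_k)\nu_{\beta_k}(I)$. By (2.4),
$$z-pa\ \ge\ \sum_I\xi_I\int_I\theta\ \ge\ z_0.$$
Maximizing over $p\in\Pi$ completes the proof. □

**Lemma 3.2.** *Let $p$ be a vertex of $\Pi$ with $\sum_kp_k=c_1$. Then $Q$ has a facet-inducing inequality in which $s$ has coefficient $1$ and $x_k$ has coefficient $p_k$ for $1\le k\le m$.*

*Proof.* The all-ones objective is maximized over $\Pi$ at $p$. Add to it a small multiple of an objective maximized only at $p$, and rescale. This gives a vector $a^*$ with $0<a_k^*<\tau_k\delta$ such that $\varphi(a)=pa$ near $a^*$.

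By Proposition 3.1, near $(z_0+pa^*,a^*)$ the polyhedron $\{(z,a):v(z,a)\in Q\}$ coincides with the half-space $z-pa\ge z_0$. This polyhedron is described by substituting $v(z,a)$ into the facet-inducing inequalities of $Q$. So one of them becomes a positive multiple of $z-pa\ge z_0$. By (2.3), it has the stated coefficients after scaling. □

### 3.2. Decompositions and coefficients

An *$r$-decomposition* of $Q$ is a representation of $Q$ as the intersection of finitely many sets of the form
$$\{(s,x,y):(\Lambda(s,x),y)\in K\},$$
where $\Lambda:\mathbb R^{n+1}\to\mathbb R^r$ is linear and $K$ is an arbitrary convex set. Both $\Lambda$ and $K$ may vary from member to member. For one capacity, (1.4) and the bounds $0\le x_t\le y_t$ form a $1$-decomposition with $2n+1$ members.

For the parameters used next, $\Pi$ is a Klee–Minty cube [12], essentially in the form of Kitahara and Mizuno [11].

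**Theorem 3.3.** *For every rational $C>1$ and every $m\ge2$, there is an instance with $n=4m$ rows and demands at most $2$ such that:*

(a) *the ratio of the coefficients of $x_1$ and $s$ takes at least $2^{m-1}$ values on the facets of $Q$;*

(b) *for $r\le(m-1)/4$, every $r$-decomposition of $Q$ has at least $e^{(m-1)/8}$ members.*

*Proof.* Take $c_k=4^{-k}$, and $\tau_k=1/2$ for $k\ge2$. Given $T\subseteq\{2,\dots,m\}$, set $R_{m+1}=0$, $R_1=c_1$, and
$$R_k=\begin{cases}2c_k-R_{k+1}&\text{if }k\in T,\\R_{k+1}&\text{if }k\notin T,\end{cases}\qquad k=m,\dots,2.$$
By downward induction, $0\le R_{k+1}\le c_k/2$ for $1\le k\le m$.

Let $p^T_k:=R_k-R_{k+1}$. For $k\in T\cup\{1\}$, we have $p_k^T>0$ and the $k$th constraint of (3.2) is tight. For the other indices, $p^T_k=0$ and that constraint holds. The tight constraints form a nonsingular triangular system. So $p^T$ is a vertex of $\Pi$, and Lemma 3.2 gives a corresponding facet $F_T$.

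For $k\ge2$, we have $k\in T$ if and only if $R_k>c_k$. Hence $p_1^T=c_1-R_2$ determines successively $R_2,R_3,\dots$, and with them $T$. This proves (a).

For (b), fix an $r$-decomposition. A relative interior point of $F_T$ lies on the boundary of some member. A hyperplane supporting that member at this point also supports $Q$, so it is the hyperplane of $F_T$. The member is invariant under translation by $\ker\Lambda\times\{0\}$, so the $(s,x)$-part of the normal lies in the row space of $\Lambda$. Therefore $(p^T_2,\dots,p^T_m)$, whose support is $T$, lies in a subspace $V$ of dimension at most $r$ that depends only on the member.

Regard the $m-1$ coordinates as linear functionals on $V$. Those that vanish at a given vector of $V$ are exactly the coordinates in the span of at most $r$ of them. So the vectors of $V$ have at most
$$\sum_{i\le r}\binom{m-1}{i}\le2^{m-1}e^{-(m-1)/8}$$
distinct supports, where we used Hoeffding's bound. As there are $2^{m-1}$ sets $T$, (b) follows. □

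The demands in Theorem 3.3 have $\Theta(n)$ digits. Badly scaled facets occur with much smaller data.

**Theorem 3.4.** *Fix a rational $C>1$. For every odd $m\ge3$ there is an instance with $n=4m$ rows, demands at most $2$ and common denominator $O(m^3)$, in which some facet has two nonzero coefficients of ratio $(m+1)m^m$.*

*Proof.* Take $c_1=m/(m+1)$. For $k\ge2$ take $\tau_k=m/(m+1)$ and $c_k=(m+1-k)/m$. Every demand is an integer plus a multiple of $\delta/(m(m+1))$, which gives the bound on the denominator. Define
$$p_k:=\frac1m\Bigl(1-\bigl(-\tfrac1m\bigr)^{m+1-k}\Bigr)>0\qquad(2\le k\le m).$$
Then $\tau_mp_m=1/m$, and $\tau_kp_k+(1-\tau_{k+1})p_{k+1}=1/m$ for $2\le k<m$. Adding these equations shows that constraints $2,\dots,m$ of (3.2) are tight.

Since $m-1$ is even,
$$\sum_{k\ge2}p_k=\frac1m\Bigl(m-1+\frac{1-m^{-(m-1)}}{m+1}\Bigr)=c_1-\frac1{(m+1)m^m}.$$
So $p_1:=1/((m+1)m^m)$ makes the first constraint tight as well. Thus $p$ is a vertex of $\Pi$, and Lemma 3.2 applies. □

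The order $n\log n$ of the exponent is best possible. Suppose that $C$ and the demands are multiples of $1/D$ and at most $B$. Then the points and rays of Observation 1, multiplied by $D$, are integral with entries at most $2BD$. By Cramer's rule, each facet has integer coefficients of absolute value at most $(2n+1)!\,(2BD)^{2n+1}$. This is $2^{O(n\log n)}$ when $BD$ is polynomial in $n$.

### 3.3. The membership problem

Call positive integers $w_1,\dots,w_m$ *superdecreasing* if $w_k>\sum_{j>k}w_j$ for all $k$. Karloff and Ruzzo [10] proved that the following problem, usually called the superincreasing knapsack problem, is $\mathsf P$-complete under logarithmic-space reductions: given such numbers and an integer $w_0$, all in binary, is $w_0$ the sum of a subset of $w_1,\dots,w_m$?

The next lemma uses two known ideas. Chains of absolute value inequalities appear in Ben-Tal and Nemirovski [2], and the link between iterated folding and squaring appears in Yarotsky [16].

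**Lemma 3.5.** *Let $w$ be superdecreasing, $U:=\sum_{k=1}^mw_k$ and $W_k:=\sum_{1\le j<k}w_j$. Take $c_k=(U-W_k)/(2U)$, and $\tau_k=1/2$ for $k\ge2$. Given $r_1\ge0$, define $r_{k+1}:=|r_k-w_k|$. Then*
$$\varphi(r_1,W_2,\dots,W_m)=\frac{U^2+r_1^2-r_{m+1}^2}{4U}.$$

*Proof.* Substitute $\rho_k=\sum_{j\le k}\lambda_j-W_k$ in (3.1). The constraints, including $\lambda\ge0$, become
$$\rho_1\ge r_1,\qquad\rho_k\ge|\rho_{k-1}-w_{k-1}|\quad(2\le k\le m),$$
and the objective satisfies $2U\,c\lambda=\sum_kw_k(\rho_k+W_k)$.

Let $\varepsilon_k\ge0$ be the slack of the $k$th of these constraints at a feasible $\rho$. By induction $|\rho_k-r_k|\le\sum_{j\le k}\varepsilon_j$, and hence $\rho_k-r_k\ge\varepsilon_k-\sum_{j<k}\varepsilon_j$. It follows that
$$\sum_kw_k(\rho_k-r_k)\ge\sum_k\varepsilon_k\Bigl(w_k-\sum_{j>k}w_j\Bigr)\ge0.$$
So $\rho=(r_1,\dots,r_m)$ is optimal. To evaluate it, sum the identities $2w_kr_k=r_k^2-r_{k+1}^2+w_k^2$ and use $U^2=\sum_k(w_k^2+2w_kW_k)$. □

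**Theorem 3.6.** *Fix a rational $C>1$. Given an instance with demands at most $2$ and a rational point, both encoded in binary, deciding whether the point lies in $Q$ is $\mathsf P$-complete under logarithmic-space reductions.*

*Proof.* By Observation 1, the variable $S$ in Lemma 2.1 may be restricted to the at most $2n+1$ values in $\Sigma$. Then (2.2) is a linear system of polynomial size, so the problem is in $\mathsf P$.

For hardness, take a knapsack instance as above. We may assume $m\ge2$ and $0\le w_0\le U$. Put $r_1:=|2w_0-U|$. The answer is yes exactly when $r_1$ is a signed sum $\sum_{k\ge1}\pm w_k$. In a nonnegative signed sum of $w_k,\dots,w_m$, the sign of $w_k$ must be positive. So $r_k$ is a signed sum of $w_k,\dots,w_m$ if and only if $r_{k+1}$ is a signed sum of $w_{k+1},\dots,w_m$. Hence the answer is yes if and only if $r_{m+1}=0$.

Build the instance of §3.1 with the parameters of Lemma 3.5, and let
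$$\eta:=\frac{\delta}{2U},\qquad a:=\eta\,(r_1,W_2,\dots,W_m),\qquad z:=z_0+\eta\,\frac{U^2+r_1^2-1}{4U}.$$
Then $0\le a_k\le\delta/2$. As $\varphi$ is positively homogeneous, Proposition 3.1 and Lemma 3.5 show that $v(z,a)\in Q$ if and only if $r_{m+1}^2\ge1$. Since $r_{m+1}$ is an integer, this holds exactly when the answer is no.

The construction does not use $r_2,\dots,r_{m+1}$. Over a common denominator, it consists of a bounded number of rounds of sums, products of two numbers, and comparisons. So it runs in logarithmic space. As $\mathsf P$ is closed under complementation, the theorem follows. □

## 4. The faces of the fibers

For $C=1$, (1.4) shows that every fiber has at most $3n+1$ facets. We now study how rich the fibers become as $C$ grows.

### 4.1. Zonotopes of dimension less than $C$

Every rational zonotope of dimension $d\ge1$ is affinely isomorphic to
$$Z(A):=\{A\lambda:\lambda\in[0,1]^m\}$$
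for some $d\times m$ matrix $A$ of positive integers. To see this, reverse generators so that some linear form is positive on all of them. Then use $d$ independent rational forms close to that form as coordinates, and scale.

Fix such a matrix $A$, with largest entry $H$, and a rational $C>d$. Put $\theta_0:=1$, $\theta_i:=2H+d+i$ for $1\le i\le d$, and $\pi_{ij}:=\theta_iA_{ij}$. Then
$$2H<\pi_{ij}<2H\theta_l\qquad(1\le i,l\le d,\ 1\le j\le m).\tag{4.1}$$
Let $\gamma_j:=\sum_i\pi_{ij}$, $o_1:=0$, $o_{j+1}:=o_j+\gamma_j+1$, and now $\delta:=\min\{1,C-d\}/o_{m+1}$. Define
$$\alpha_{ij}:=\delta\bigl(o_j+\gamma_j-2H(d-i)\bigr).$$
By (4.1), $\alpha_{1j}>\delta(o_j+2H)$. So the numbers $\alpha_{ij}$ lie in $(2H\delta,1)$ and are at least $2H\delta$ apart.

The *basic moves* are
$$B_j:=(\delta o_j,\ \alpha_{dj}],\qquad I_{ij}:=(i+\alpha_{ij}-\delta A_{ij},\ i+\alpha_{ij}].$$
The sites are their left endpoints, the targets are the numbers $d+\alpha_{ij}$, and the gauges are $1,\dots,d$. The positive marks of target $(i,j)$ are $l+\alpha_{ij}$ for $0\le l\le d$. Thus the $d$ targets of column $j$ can be covered together by $B_j$, or separately by $I_{1j},\dots,I_{dj}$.

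*Level* $i$ is the interval $(i,i+1]$ for $0\le i<d$, and level $d$ is $(d,\infty)$. Let $\theta(r):=\theta_i$ on level $i$. The *excess* of an interval $I$ is
$$\operatorname{ex}(I):=\int_I\theta-\delta\sum_{i,j}\pi_{ij}\nu_{ij}(I).$$

**Claim 4.1.** *Basic moves have excess zero. Every other move has positive excess.*

*Proof.* In this proof, marks are marks of targets. Call *cells* the basic moves and the intervals $(l+\alpha_{ij}-2H\delta,\ l+\alpha_{ij}]$ with $1\le l\le d$, $l\ne i$. The cells are pairwise disjoint, they contain all positive marks, and no site is interior to a cell. Hence a move is a disjoint union of initial segments of cells and of intervals without marks. Excess is additive over these parts, and it is positive on a nonempty part without marks.

Basic moves have excess zero by construction. The other cells have positive excess by (4.1). A proper initial segment of a cell can contain a mark only if the cell is some $B_j$. If it contains $i$ marks, where $1\le i<d$, its excess is at least
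$$\delta\Bigl(\gamma_j-2H(d-i)-\sum_{l\le i}\pi_{lj}\Bigr)=\delta\sum_{l>i}(\pi_{lj}-2H)>0.$$
Finally, no basic move begins where another ends. So a move of excess zero is a single basic move. □

**Theorem 4.2.** *Let $A$ be a $d\times m$ matrix of positive integers and let $C>d$ be rational. There is an instance with $n=2dm+m+d$ rows and demands less than $d+1$ in which a fiber has a face affinely isomorphic to $Z(A)$.*

*Proof.* Use the instance above. The points $v(z,a)\in Q$ form the face of $Q(\bar y)$ on which the flows of sites and targets are at their upper bounds. Replace $(z,a)$ by the coordinates $u_0,\dots,u_d$ defined by
$$a_i=\sum_{l<i}u_l,\qquad z=\sum_{l=0}^du_l.$$

Take such a point and a plan $\xi$ for it. Let $M_i$ be the weighted length of the plan within level $i$. By (2.4), $\sum_{l<i}M_l\ge a_i$ and $\sum_lM_l\le z$. Now
$$\sum_{i=0}^d\theta_iu_i=\theta_dz-\sum_{i=1}^d(\theta_i-\theta_{i-1})a_i,$$
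and the $\theta_i$ are positive and strictly increasing. Hence $\sum_i\theta_iu_i\ge\sum_i\theta_iM_i$, with equality only if $u=M$. With Claim 4.1 and (2.4) we obtain
$$\sum_i\theta_iu_i\ \ge\ \sum_I\xi_I\int_I\theta\ \ge\ \delta\sum_{i,j}\pi_{ij}\sum_I\xi_I\nu_{ij}(I)\ \ge\ \delta\sum_{i,j}\pi_{ij}.\tag{4.2}$$

Let $G$ be the face on which the two ends of (4.2) are equal. At a point of $G$ we have $u=M$, the plan uses only basic moves, and $\xi_{B_j}+\xi_{I_{ij}}=1$ for all $i,j$. With $\lambda_j:=1-\xi_{B_j}\in[0,1]$, this gives $(u_1,\dots,u_d)=\delta A\lambda$.

Conversely, given $\lambda\in[0,1]^m$, put weight $1-\lambda_j$ on $B_j$ and weight $\lambda_j$ on each $I_{ij}$, and take $u=M$. Then $a\ge0$, so Lemma 2.2 gives a point of $Q$. Equality holds throughout (4.2), so this point is in $G$.

On $G$ the coordinate $u_0$ is determined by the others. Therefore $(u_1,\dots,u_d)/\delta$ is an affine bijection from $G$ onto $Z(A)$. □

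**Corollary 4.3.** *Linear programming feasibility reduces in strongly polynomial time to membership in $Q$, for instances with integer $C\le n$ and demands at most $C$.*

*Proof.* Consider an integer system $E\zeta=e$, $\zeta\ge0$, in $k$ variables. If it is feasible, Cramer's rule gives a solution with all components at most
$$\Delta:=\prod_i\Bigl(1+|e_i|+\sum_j|E_{ij}|\Bigr).$$
Append a variable $\zeta_0\ge0$ and the equation $\sum_{j=0}^k\zeta_j=k\Delta$. Add $1+\max|E_{ij}|$ times this equation to each of the others, and put $\lambda=\zeta/(k\Delta)$. We obtain an equivalent system $A\lambda=w$, $\lambda\ge0$, where $A$ is a positive integer matrix with, say, $d$ rows. It implies $\lambda\le1$, so it is feasible exactly when $w\in Z(A)$.

Apply Theorem 4.2 with $C=d+1$. Set $(u_1,\dots,u_d)=\delta w$, and choose $u_0$ so that the two ends of (4.2) are equal. The resulting point $v(z,a)$ lies in $Q$ if and only if $w\in Z(A)$.

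The number of arithmetic operations and comparisons is polynomial in the dimensions of $E$, and all numbers have polynomial length. Rounding is applied only to numbers in $[0,d+1]$, so it can be done by comparisons. □

### 4.2. The ratio must grow with the dimension

Call a $d$-dimensional zonotope *generic* if it has $2d$ generators, any $d$ of which are linearly independent. Rational generic zonotopes exist in every dimension.

**Theorem 4.4.** *Let $C$ be an integer. If a face $G$ of a fiber $Q(\bar y)$ is affinely isomorphic to a generic zonotope of dimension $d$, then $d\le8C+9$.*

*Proof.* Assume $d\ge2$. There is an objective $(h,p,q)$ such that $G$ consists of the points of the fiber that minimize it over $Q$. Let $S^*$ be the set of minimizers of the function $f$ in (2.1). Each point of $G$ is the mean of optimal points of $X^{2FM}$. So it comes from a random variable $S$ with values in $S^*$ that satisfies (2.2), with $s=\mathbb ES$ and with $x_t=\mathbb E(b_t-S)^+$ whenever $p_t>0$.

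*Step 1: if $p_t\le0$, then $x_t=C_t\bar y_t$ on $G$.* This is clear for $p_t<0$. If $p_t=0$, Lemma 2.1 shows that $G$ is closed under raising $x_t$ up to $C_t\bar y_t$. By central symmetry, $G$ is also closed under lowering $x_t$ to its minimum on $G$. If $x_t$ were not constant, $G$ would be a prism, with all edge directions but one in a hyperplane. A generic zonotope is not of this kind.

*Step 2: $S^*$ has diameter at most $C$.* Some $b_t$ with $p_t>0$ lies strictly between two points of $S^*$. Otherwise all coordinates would be affine functions of $s$ on $G$, and $d\le1$. So if the diameter exceeds $C$, there are $r<b_t<r'$ in $S^*$ with $r'-r>C$.

Every capacity divides $C$. Hence the number of marks of any row in $(\rho,\rho+C]$ is nonincreasing in $\rho$. So is the length of the part of this interval below any demand. For the demand $b_t$, that length is strictly larger at $\rho=r$ than at $\rho=r'-C$. By (2.1),
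$$f(r+C)+f(r'-C)<f(r)+f(r'),$$
a contradiction. Thus $S^*\subseteq[K,K+C+1)$ for some integer $K\ge0$.

*Step 3: choice of a face of $G$.* Order the rows by the fractional parts of their demands. Call the first $k$ rows *left* and the others *right*. Let $W$ be the direction space of $G$. Let $W_1$ and $W_2$ be its subspaces of vectors supported on the left flows and on the right flows, respectively.

As $k$ goes from $0$ to $n$, $\dim W_1$ grows in steps of at most one from $0$ to at least $d-1$. Choose $k$ with $\dim W_1=\lfloor d/2\rfloor$. Then $\dim W_2\le\lceil d/2\rceil$.

There are $\lfloor d/2\rfloor$ independent generators whose span $V$ meets both $W_1$ and $W_2$ only in $0$. They can be chosen one at a time. While $\dim V<\lfloor d/2\rfloor$, each of $V+W_1$ and $V+W_2$ is a proper subspace of $W$ and contains at most $d-1$ generators, so some generator lies outside both. A generic linear form vanishing on $V$ then defines a face $G'$ of $G$ with direction space $V$.

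*Step 4: $\dim G'\le4C+4$.* Let $\alpha$ be the fractional part of $b_k$. Split $[K,K+C+1)$ into *left intervals* $[i,i+\alpha)$ and *right intervals* $[i+\alpha,i+1)$, with $i$ an integer. For a left row, the functions $(b_t-r)^+$ and $\kappa_t(r)$ are affine on each right interval. The same holds with left and right exchanged.

For a random variable $S$ in $[K,K+C+1)$, let $\omega(S)$ be the point with $s=\mathbb ES$, with $x_t=\mathbb E(b_t-S)^+$ if $p_t>0$, and with $x_t=C_t\bar y_t$ otherwise. Let $\mathcal M$ be the convex set of distributions of such $S$ with $\omega(S)\in G'$ and $\mathbb E\kappa_t(S)\le\bar y_t$ for all $t$. By Steps 1 and 2, $\omega(\mathcal M)=G'$. The *signature* of $S$ lists its mass and its first moment on each of the $2C+2$ intervals.

Suppose $S,S'\in\mathcal M$ have the same signature. Let $\hat S$ have the distribution of $S$ on the left intervals and that of $S'$ on the right intervals. Let $\check S$ be the opposite combination. Then $\hat S$ has the same mean as $S$ and $S'$. It has the expectations of $S$ in the left rows and those of $S'$ in the right rows. The symmetric statement holds for $\check S$.

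By Lemma 2.1, $\omega(\hat S)$ and $\omega(\check S)$ lie in the fiber. Their midpoint equals that of $\omega(S)$ and $\omega(S')$, so both lie in the face $G'$. Therefore
$$\omega(\hat S)-\omega(S)\in V\cap W_2=\{0\},\qquad\omega(\hat S)-\omega(S')\in V\cap W_1=\{0\},$$
and $\omega(S)=\omega(S')$.

The pairs (signature of $S$, $\omega(S)$) with $S\in\mathcal M$ thus form a convex set that projects injectively into $\mathbb R^{4C+4}$. Hence $\lfloor d/2\rfloor=\dim G'\le4C+4$, which gives $d\le8C+9$. □

## 5. Concluding remarks

Any two distinct positive rational capacities can be scaled to $1$ and $C>1$. So, among classes of instances defined by a set of allowed rational capacities, a decomposition of polynomial size like that of [3] always exists exactly when the set has one element.

Our bounds concern the original space of variables. All the instances constructed here have compact extended formulations, obtained by restricting $S$ to $\Sigma$ in Lemma 2.1.

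Three questions remain open. The proof of Theorem 3.6 uses numbers with many digits, and we do not know whether it holds for fixed $C$ and polynomially bounded data. Corollary 4.3 needs $C$ to grow, which leaves open a strongly polynomial separation algorithm for fixed $C$. Finally, Theorem 4.4 uses the divisibility of the capacities, and we have no corresponding bound for nonintegral $C$.
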